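# Recognizing Reversed Labels From Examples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, classification noise, k-CNF formulas, distribution-free testing, theoretical limitations

**Abstract.** How many examples does a learner need to discover that its teacher's error rate is above one half rather than below it? We study this question for k-CNF formulas on $n$ variables, with $k$ fixed. We assume that, under the unknown sampling distribution, the complement of the target is at least a small fixed distance from every k-CNF formula. When the labels are either all correct or all reversed, we show that $\Theta(n^k/(\log n\,\log\log n))$ examples are necessary and sufficient, and that a polynomial-time procedure attains this bound. Choosing the most consistent formula is not optimal, since it needs $\Theta(n^k/\log n)$ examples. Our proofs also determine, up to a constant factor, how many random examples are needed for distribution-free testing of conjunctions and k-CNF formulas at a small fixed distance. When the error rate is either $\eta$ or $1-\eta$, with $0<\eta<1/2$, the lower bound persists, and the number of examples needed is $n^k/(1-2\eta)^2$ up to a factor $n^{o(1)}$. All the results are unconditional.

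## 1. Introduction

A teacher who is always wrong is as useful as one who is always right, provided the learner knows which kind it has. Angluin and Laird (1988) showed that k-CNF formulas can be learned efficiently when each label is wrong independently with probability less than one half. In their Section 2.1 they note that a larger rate amounts to presenting the complement of the target, and that a learner might detect this in a class not closed under complement. They leave the matter there. We determine what the detection costs.

Only one bit is sought, so one might hope that a small sample would do. Our main result is that, for fixed $k$, a small fixed separation from the complement, and labels that are all correct or all reversed, the number of examples required is

$$\Theta\!\left(\frac{n^k}{\log n\,\log\log n}\right).$$

Learning the formula takes $\Theta(n^k)$ examples, so the saving is exactly of order $\log n\,\log\log n$. Section 2 proves the lower bound and Section 3 the upper bound. Section 4 treats noisy labels. We first define the problem, solve it crudely for finite classes, and review earlier work.

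### 1.1 The orientation problem

Suppose an engineer inherits the inspection records of a factory. A part passed inspection when it met every requirement on a list, and each record shows the attributes of one part together with a 0 or a 1. Both the list and the meaning of the two digits have been lost. The engineer may still be able to tell which digit means "pass," because meeting all the requirements and violating at least one are conditions of different forms.

Formally, there is an unknown target $L_*$ in a known class $\mathcal L$, and an unknown distribution $D$. The oracle $EX_\eta$ draws a point from $D$ and reports it with its sign, $+$ or $-$, reversing the sign with probability $\eta$. We write $d(L,L')$ for the probability under $D$ that two rules differ. The *asymmetry* of the target is

$$\min_{L\in\mathcal L} d(L,\overline{L_*}).$$

Given $0\le\eta<1/2$ and $\alpha>0$, a procedure receives examples from either $EX_\eta$ or $EX_{1-\eta}$. It *orients* $\mathcal L$ if it names the oracle correctly with probability at least $2/3$ whenever the asymmetry is at least $\alpha$. Some such promise is needed, since at asymmetry zero the two oracles can produce identical data. We put $\gamma=1-2\eta$.

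Let $CNF(n,k)$ be the class of conjunctions of clauses with at most $k$ literals over $n$ variables. There are $M=\Theta(n^k)$ clauses. Throughout, $k$ and $\alpha$ are fixed, $n$ is large, and implied constants may depend on $k$ and $\alpha$.

A *labeled distribution* $P$ is a distribution on signed assignments, and $\bar P$ is the result of reversing its signs. Let $\mathrm{err}_k(P)$ be the least probability with which a k-CNF formula disagrees with an example from $P$. A *tester* sees examples from an unknown $P$. With probability at least $2/3$, it must accept if $\mathrm{err}_k(P)=0$ and reject if $\mathrm{err}_k(P)\ge\alpha$. Every tester orients $CNF(n,k)$ when $\eta=0$. We prove our lower bounds for orientation and our main upper bound for testing, so both apply to both problems.

### 1.2 An example: Finite classes

The natural strategy tries both readings of the signs and chooses the one under which some rule has the fewest disagreements. The following bound has the same order as Laird's (1987) bound for identification.

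**Theorem 1** This strategy orients any class of $N$ rules from $m\ge \frac{2}{\alpha\gamma^2}\ln(3N)$ examples.

PROOF: Read the signs correctly. The strategy can fail only if the complement of some rule has no more disagreements than $L_*$. If that complement is at distance $d\ge\alpha$ from $L_*$, an example favors it with probability $d\eta$ and favors $L_*$ with probability $d(1-\eta)$. The exponential Markov inequality bounds its chance of doing at least as well by

$$\left(1-d+2d\sqrt{\eta(1-\eta)}\right)^m\le e^{-\alpha\gamma^2m/2}.$$

Sum over the $N$ rules. ■

For $CNF(n,k)$ this gives $O(n^k/\gamma^2)$ examples.

### 1.3 Related research

Identifying a k-CNF formula to small constant error requires $\Omega(n^k)$ examples (Ehrenfeucht, Haussler, Kearns, & Valiant, 1989). Goldreich, Goldwasser, and Ron (1998) introduced distribution-free testing and observed that a learner whose hypotheses lie in the class yields a tester. We know of no earlier tester for conjunctions or k-CNF formulas that uses only random examples and improves on the resulting bound of $O(n^k)$.

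With membership queries, conjunctions can be tested with about $n^{1/3}$ queries, and this is optimal up to logarithmic factors (Chen & Xie, 2016). Without queries, Blais, Ferreira Pinto, and Harms (2021) prove lower bounds of order $v/\log v$ for many classes of Vapnik-Chervonenkis dimension $v$. They reduce from the estimation of support size, which takes that many samples (Valiant & Valiant, 2011; Wu & Yang, 2019). Theorem 3 shows that conjunctions fall strictly below this rate.

The closest earlier lower bound that we know is due to Chen, Fei, and Patel (2024). They show that testing decision lists from examples alone takes $n/\mathrm{polylog}\,n$ examples, and we recall that their argument also covers conjunctions. Our bound has the exact order, holds for every $k$, and holds even when the instances to be rejected are complements of formulas in the class.

Several of our tools come from elsewhere. Matching moments with Chebyshev polynomials is standard in support-size lower bounds (Wu & Yang, 2019). Repairing a signed measure by an almost undetectable correction resembles arguments of Razborov and Sherstov (2010) and Bun and Thaler (2017). Predicting a larger sample from a smaller one go back to Good and Toulmin (1956), and Lemma 10 is a variant of the smoothing of Orlitsky, Suresh, and Wu (2016). Our nested polynomials build on approximate inclusion-exclusion (Linial & Nisan, 1990) and on Sherstov's (2018) extension theorem.

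## 2. How many examples are necessary?

Put $\alpha_k=2^{-k}/(40k)$.

**Theorem 2** For $0<\alpha\le\alpha_k$ and every $0\le\eta<1/2$, orienting $CNF(n,k)$ requires $\Omega(n^k/(\log n\,\log\log n))$ examples.

We first reduce the theorem to a problem about conjunctions, and then construct the conjunctions.

### 2.1 From conjunctions to k-CNF formulas

A variable is *on* if its value is 1. Call a labeled distribution *$j$-tame* if it agrees exactly with some $j$-CNF formula whose clauses are nonempty and contain only negated variables.

Suppose we have a labeled distribution $P_B$ on $w$ *data* variables for each *block* $B\in\{1,\dots,w\}^{k-1}$. Add $k-1$ groups of variables, each consisting of $w$ *address* variables and $2k$ *spare* variables. The *lift* of $(P_B)$ is sampled as follows. Choose $B$ uniformly, and in each group turn on only the address variable that $B$ specifies. Then do one of the following, with equal probability.

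- Draw the data and the sign from $P_B$.
- Make a *decoy*. In one random group, turn the address variable off and a random spare on. Choose the data uniformly and give the sign $+$.

For $k=1$ there is one block, and the lift is simply its distribution.

**Lemma 1** If every $P_B$ is 1-tame, the lift is $k$-tame. If every $\bar P_B$ is 1-tame, the reverse of the lift is $k$-tame. If every $P_B$ has $\mathrm{err}_1\ge1/10$, the lift has $\mathrm{err}_k\ge2\alpha_k$.

PROOF: We may assume $k\ge2$. Extend each unit clause for block $B$ by the negations of the address variables of $B$. The resulting clause is satisfied in all other blocks and by all decoys, which proves the first claim. For the second, also include the negation of each spare as a clause.

For the third claim, fix a k-CNF formula $\phi$ and a block $B$. Consider the clauses of $\phi$ that are falsified by the address $B$ together with some setting of the data.

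Suppose one of them lacks the negated address variable of $B$ in some group. Its literals in that group are then all unnegated. A decoy made from $B$ falsifies it if that group is chosen, the spare does not occur in the clause, and the data falsify its data literals. Hence $\phi$ errs on at least a fraction $2^{-k-1}/k$ of these decoys.

Otherwise each of the clauses has at most one data literal. Then $\phi$ acts on block $B$ as a conjunction and errs there with probability at least $1/10$. In either case the error given $B$ is at least $2\alpha_k$. ■

**Lemma 2** Let $w=\lfloor n/3k\rfloor$ and $m\ge\sqrt w$. Suppose $P$ and $Q$ are randomly chosen labeled distributions on $w$ variables with these properties:

1. Except with probability $w^{-k}$, both $P$ and $\bar Q$ are 1-tame and $\mathrm{err}_1(Q)\ge1/10$.
2. At noise rate $\eta$, the laws of $m$ examples from $P$ and of $m$ examples from $Q$, averaged over the choices of $P$ and $Q$, have total variation distance at most $w^{-k}$.

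Then, for large $n$, no procedure orients $CNF(n,k)$ at asymmetry $\alpha_k$ from $w^{k-1}m$ examples.

PROOF: Choose $P_B$ and $Q_B$ independently for all blocks, and let $P'$ and $Q'$ be the two lifts. Take two disjoint copies of the variables of a lift; together they number at most $n$. Let $P'\oplus Q'$ denote the equal mixture of $P'$ on the first copy and $Q'$ on the second, with all other variables off.

By Lemma 1, with probability $1-O(1/w)$ both $P'$ and $\overline{Q'}$ are $k$-tame and $\mathrm{err}_k(Q')\ge2\alpha_k$. A nonempty clause of negated variables is satisfied when its copy is off. Therefore each of

$$P'\oplus\overline{Q'}\qquad\text{and}\qquad\overline{Q'}\oplus P'$$

agrees exactly with a k-CNF target. The reverse of either contains $Q'$ with weight $1/2$, so both targets have asymmetry at least $\alpha_k$.

Present the first target at noise rate $\eta$ and the second at rate $1-\eta$. The procedure then sees either $P'\oplus\overline{Q'}$ or $Q'\oplus\overline{P'}$, in both cases at rate $\eta$. Each block of each copy receives at most $m/2$ examples in expectation. By the Chernoff bound, with probability $1-o(1)$ none receives more than $m$. The two laws are thus within $2w^{k-1}w^{-k}+o(1)=o(1)$ of each other, and the procedure cannot succeed on both. ■

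### 2.2 Examples drawn from a forest

Take $T$ complete binary trees of height $h$, with the leaves at height 0. Each node holds its own set of variables, and there are two additional *marker* variables. Assign to each variable $v$ of the forest a *rate* $r_v\le1/2$. We require every nonzero rate at height $i$ to be at least $2^i/(T2^h)$, the fraction of all leaves that lie below the node.

The labeled distribution $P_r$ gives each sign with probability $1/2$. A negative example turns on the variables along the path from a random leaf to its root. A positive example turns on one random marker, and turns on each $v$ independently with probability $r_v$. Call a leaf *open* if all the rates on its path are nonzero.

**Lemma 3** The distribution $\bar P_r$ is 1-tame. If no leaf is open, $P_r$ is 1-tame. If at least half the leaves are open, $\mathrm{err}_1(P_r)\ge1/10$.

PROOF: For the first claim, require both markers to be off. For the second, require every variable of rate zero to be off.

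For the third, note that a conjunction containing an unnegated variable rejects at least half the positive examples. So consider a conjunction requiring a set $S$ of variables to be off. If it accepts a quarter of the leaves, its error is at least $1/8$. Otherwise the open leaves that it rejects form at least a quarter of all leaves. The rates of the forest variables in $S$ then sum to at least $1/4$, and the error is at least $(1-e^{-1/4})/2>1/10$. ■

### 2.3 Hiding the zero rates

We must place a zero on every path without being detected. A small rate can be replaced by zero almost undetectably, but only with constant probability. When this fails, we repair the failure at the parent, using twice as many variables with rates twice as large. The probability of failure falls doubly exponentially, so $O(\log\log w)$ levels suffice. Every level uses the same total number of variables, and this accounts for the factor $\log\log n$.

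Choose $h$ with $(k+3)\ln w\le2^h<2(k+3)\ln w$. Give each node at height $i$ exactly $50\cdot2^i$ variables, and put

$$T=\left\lfloor\frac{w-2}{50(h+1)2^h}\right\rfloor,\qquad \xi=\frac{1}{11e\,2^{50}},\qquad m=\left\lfloor\frac{\xi T}{4e}\right\rfloor.$$

We may give the observer $m$ correctly labeled positive examples, since everything else in a sample of size $m$ can be simulated without knowing the rates. The observer thus sees $m$ independent bits for each variable.

A signed measure $\tau$ on rate vectors induces a signed measure on these bits. Let $\|\tau\|$ be the $\ell_1$ norm of the induced measure. This quantity is subadditive, is multiplicative on products, and equals the total mass when $\tau$ is nonnegative. All the measures below are supported on rates permitted in Section 2.2.

**Lemma 4** Let $d=2^i$ with $i\le h$, and let $\beta=11(4/5)^{50}<1/6050$. On the rate vectors of a node at height $i$, there are a probability measure $\rho$ with no zero rates and a signed measure $\sigma$ of total mass 1 such that

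- $|\sigma|$ has total mass at most $11^d$;
- $|\sigma|$ gives mass at most $\beta^d$ to the vectors with no zero rate;
- $\|\sigma-\rho\|\le e^{-2^h}$.

For $i=0$, $\sigma$ is a probability measure.

PROOF: Let $\ell=2^{h-i}$. Take the measures $\mu_0,\mu_1$ of Lemma 8 in the Appendix and divide their values by $T\ell$. The nonzero values then lie between $2^i/(T2^h)$ and $2\ell/T\le1/2$. Let $\nu=\mu_0-\mu_1$.

The law of $m$ bits of rate $r$ is a polynomial in $r$, and its coefficient of $r^j$ has $\ell_1$ norm at most $2^j\binom mj$. The moments of $\nu$ vanish through order $\ell$, so

$$\|\nu\|\le\sum_{j>\ell}\left(\frac{2em}{j}\cdot\frac{2\ell}{T}\right)^j\le\sum_{j>\ell}\xi^j\le\xi^\ell.$$

For $0\le u\le1$, let $\rho_u=(\mu_1+u\nu)^{\otimes50d}$. With $u_l$ and $c_l$ from Lemma 9, put $\rho=\rho_0$ and $\sigma=\sum_lc_l\rho_{u_l}$. For $d=1$ this gives $\sigma=\rho_1$.

The first bound holds because $\sum|c_l|\le11^d$. Since $u_l\ge1/2$, each rate under $\rho_{u_l}$ is zero with probability at least $1/5$, which gives the second bound. For the third, expand each $\rho_{u_l}$ into its $2^{50d}$ products. Those with fewer than $d$ factors $\nu$ cancel from $\sigma-\rho$. Therefore

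$$\|\sigma-\rho\|\le11^d\,2^{50d}\,\xi^{\ell d}\le(11\cdot2^{50}\xi)^{2^h}=e^{-2^h}.\qquad■$$

**Lemma 5** There are probability distributions $Y$ and $Z$ on the rates of one tree with $\|Y-Z\|\le2^{h+1}e^{-2^h}$ and the following properties. Under $Y$, an open leaf exists with probability at most $e^{-2^h}$. Under $Z$, each leaf is open with probability at least $0.95$.

PROOF: We construct $Y_i$ and $Z_i$ for subtrees of height $i$, using the measures of Lemma 4 for that height. Start with $Y_0=\sigma$ and $Z_0=\rho$.

For $i\ge1$, write $Y_{i-1}^{\otimes2}=W+W'$, where $W'$ is the restriction to the event that some leaf is open. Split $\sigma=\sigma_+-\sigma_-$ into its positive and negative parts, and let $q_i$ be the mass of $W'\otimes\sigma_-$. Define

$$Y_i=\frac{W\otimes\rho+W'\otimes\sigma_+}{1+q_i},\qquad Z_i=\frac{Z_{i-1}^{\otimes2}\otimes\rho+W'\otimes\sigma_-}{1+q_i}.$$

Both are probability distributions, and

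$$(1+q_i)(Y_i-Z_i)=(Y_{i-1}^{\otimes2}-Z_{i-1}^{\otimes2})\otimes\rho+W'\otimes(\sigma-\rho).$$

Hence $\|Y_i-Z_i\|\le2\|Y_{i-1}-Z_{i-1}\|+e^{-2^h}$. This gives the bound on the norm for $Y=Y_h$ and $Z=Z_h$.

Under $Y_i$, an open leaf can arise only from the part of $\sigma_+$ with no zero rate. Its probability is therefore at most $\beta^{2^i}$, which proves the claim about $Y$. It also follows that

$$q_i\le2\beta^{2^{i-1}}11^{2^i}\le2\cdot50^{-2^{i-1}},$$

so $\sum q_i<0.05$. Under $Z$, a given leaf is open whenever the first term in the definition of $Z_i$ is used at each of its ancestors. This has probability $\prod(1+q_i)^{-1}>0.95$. ■

PROOF OF THEOREM 2: Let $P$ be $P_r$ with the rates of the trees drawn independently from $Y$. Define $Q$ in the same way from $Z$.

The forest of $P$ has an open leaf with probability at most $Tw^{-k-3}$. By Hoeffding's (1963) inequality, half the leaves of $Q$ are open except with probability $e^{-\Omega(T)}$. Lemma 3 now gives condition 1 of Lemma 2. Condition 2 holds because $T\|Y-Z\|\le w^{-k-2}$. Finally, $w^{k-1}m=\Omega(n^k/(\log n\,\log\log n))$. ■

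## 3. An optimal procedure

**Theorem 3** For every fixed $0<\alpha<1$, there is a polynomial-time tester for $CNF(n,k)$ that uses $O(M/(\log M\,\log\log M))$ examples.

Together with Theorem 2 this gives our main result.

**Corollary 1** Fix $k\ge1$ and $0<\alpha\le\alpha_k$. Testing $CNF(n,k)$ from random examples, and orienting it when $\eta=0$, each require $\Theta(n^k/(\log n\,\log\log n))$ examples.

### 3.1 Motivation for the procedure

Say that an assignment *hits* a clause if it falsifies it, and hits a set of clauses if it hits a member of the set. If a k-CNF formula fits $P$, every negative example hits some clause that no positive example ever hits.

If $\mathrm{err}_k(P)\ge\alpha$, we shall find many negative examples whose clauses are all hit by positive examples, with probabilities $a_C$ satisfying $\sum1/a_C=O(M)$. Our sample is too small to hit all these clauses. Instead we estimate the chance that a larger, imaginary sample of size $X$ would do so.

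The cost of this estimate is governed by the part of $\sum1/a_C$ that comes from clauses with $a_C$ near $1/X$. There are about $\log\log M$ usable scales for $X$, so one of them carries only $O(M/\log\log M)$ of the sum. To measure the part near a given scale we use

$$\psi(u)=\min(u^{-1/2},u^{-3/2}),\qquad\psi(0)=\infty.$$

A *Poisson sample* of mean $m$ from a measure $\lambda$ contains an independent Poisson number of copies of each point $x$, with mean $m\lambda(x)$. The following lemma, proved in Section 3.4, supplies the estimate.

**Lemma 6** Let $F$ be a set of clauses, $K\ge2$ an integer, and $X,m>0$. Let $\lambda$ be an unknown finite measure on assignments, and let $a_C$ be the mass of those that hit $C$. From independent Poisson samples of means $m,m/2,m/4,\dots$ one can compute a statistic $\Phi$ such that

1. $\ln|\Phi|\le c_0\,(XK/m+K+K^{0.4}|F|^{0.6})$ always, where $c_0$ is an absolute constant;
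2. $E[\Phi]\ge-e^{-4K}$;
3. $E[\Phi]\le e^{-4K}$ if $a_C=0$ for some $C\in F$;
4. $E[\Phi]\ge e^{-2K}$ if $\sum_{C\in F}\psi(Xa_C)\le K$.

### 3.2 Concise description of the procedure

Let $c_1$ be a sufficiently large constant, and put

$$t=\ln M,\qquad m=\left\lceil\frac{c_1M}{t\ln t}\right\rceil,\qquad R=\lceil M^{0.1}\rceil,\qquad A=\left\lceil\frac8\alpha\ln\frac4\alpha\right\rceil.$$

Let $\mathcal K$ be the set of powers of two between $t^{1/4}$ and $t^{1/2}$, so that $|\mathcal K|=\Theta(\ln t)$. For $K\in\mathcal K$, put $X_K=7AM/(K|\mathcal K|)$.

*Table 1.* The testing procedure.

> 1. Draw a Poisson sample of mean $m$. Let $V$ be the set of clauses hit by none of its positive examples.
> 2. Draw $R$ examples, and let $F_i$ be the set of clauses in $V$ hit by example $i$. Call example $i$ a *probe* if it is negative and $|F_i|\le t^{1.2}$. An assignment is *private* to probe $i$ if it hits $F_i$ and hits the set of no other probe.
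> 3. Draw Poisson samples of means $2^{-j}m$, for $0\le j\le\lceil\ln t\rceil$.
> 4. For each probe $i$ and each $K\in\mathcal K$, compute the statistic $\Phi_{i,K}$ of Lemma 6 for $F_i$, $K$, and $X_K$. Use only those positive examples from step 3 that are private to $i$.
> 5. Reject if $\sum_i\Phi_{i,K}>Re^{-3K}$ for some $K\in\mathcal K$. Otherwise accept.

The procedure may give up if it would need more than $4m$ examples, an event of probability $o(1)$.

### 3.3 Proof of correctness

Let $P_+$ be the restriction of $P$ to positive examples, without normalization. Let $a_{i,C}$ be the $P_+$-mass of the assignments that are private to probe $i$ and hit $C$. Call the probe *telling* if $\sum_{C\in F_i}1/a_{i,C}\le AM$.

**Lemma 7** Suppose $\mathrm{err}_k(P)\ge\alpha$, and steps 1 and 2 are run with any $m\ge M/(t\ln t)$. With probability $1-o(1)$, at least $\alpha R/8$ probes are telling.

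PROOF: Let $\pi_C$ be the $P_+$-mass of the assignments that hit $C$. Then $C\in V$ with probability $e^{-m\pi_C}$, so the expected value of $\sum_{C\in V}\pi_C$ is at most $M/m\le t\ln t$. By the union bound and Markov's inequality, with probability $1-o(1)$,

$$\max_{C\in V}\pi_C\le2t/m\qquad\text{and}\qquad\sum_{C\in V}\pi_C\le t^{1.1}.$$

Fix such a $V$.

Call an assignment *busy* if, with probability at least $M^{-1/2}$, a random example is a probe whose set it hits. The set of any probe is hit by $P_+$-mass at most $2t^{2.2}/m$. The busy assignments therefore have $P_+$-mass at most $2t^{2.2}M^{1/2}/m=o(1)$. Let $a'_C$ be the $P_+$-mass of the assignments that hit $C$ and are not busy.

Form a random k-CNF formula by including each $C\in V$ independently with probability

$$\min\left(1,\ \frac{\alpha}{4Ma'_C}+\frac{\alpha}{4t^{1.1}}\right).$$

The expected positive mass that it rejects is at most $\alpha/2+o(1)$. Its error is always at least $\alpha$, so the expected negative mass that it accepts is at least $\alpha/2-o(1)$.

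A negative example whose set of hit clauses in $V$ is $F$ is accepted with probability at most

$$\exp\left(-\frac{\alpha}{4M}\sum_{C\in F}\frac1{a'_C}-\frac{\alpha|F|}{4t^{1.1}}\right).$$

Examples with $|F|>t^{1.2}$ contribute $o(1)$ to the accepted mass. Those with $\sum_F1/a'_C>AM/2$ contribute at most $\alpha/4$. Thus a random example is, with probability at least $\alpha/4-o(1)$, a probe with $\sum_F1/a'_C\le AM/2$. With probability $1-o(1)$, step 2 draws at least $\alpha R/5$ such probes.

Condition on example $i$ being one of them. An assignment that is not busy hits the set of another probe with probability at most $RM^{-1/2}$. By Markov's inequality, $\Pr[a_{i,C}<a'_C/2]\le2RM^{-1/2}$ for each $C\in F_i$. So the probe fails to be telling with probability at most $2t^{1.2}RM^{-1/2}=o(1)$. One more use of Markov's inequality shows that, with probability $1-o(1)$, only $o(R)$ of these probes fail. ■

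PROOF OF THEOREM 3: Condition on steps 1 and 2. Different probes have disjoint sets of private assignments, so for each $K$ the statistics $\Phi_{i,K}$ are independent. Part 1 of Lemma 6 gives

$$\ln|\Phi_{i,K}|\le\frac{7c_0AM}{|\mathcal K|\,m}+O(t^{0.92})\le0.02\,t$$

when $c_1$ is large enough. By Chebyshev's inequality, with probability $1-o(1)$ every average $R^{-1}\sum_i\Phi_{i,K}$ is within $M^{-0.02}$ of its mean. Since $K\le\sqrt t$, this deviation is $o(e^{-4K})$.

Suppose a k-CNF formula fits $P$. Its clauses all lie in $V$, and each probe hits one of them, for which $a_{i,C}=0$. By part 3 every mean is at most $e^{-4K}$, and the procedure accepts.

Suppose instead that $\mathrm{err}_k(P)\ge\alpha$. The values of $u\psi(u)$ along any geometric progression of ratio 2 sum to less than 7. For a telling probe, therefore,

$$\sum_{K\in\mathcal K}X_K\sum_{C\in F_i}\psi(X_Ka_{i,C})\le7\sum_{C\in F_i}\frac1{a_{i,C}}\le7AM.$$

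Some term of the outer sum is at most $7AM/|\mathcal K|=X_KK$, and part 4 applies for that $K$. By Lemma 7, a single $K$ serves at least $\alpha R/(8|\mathcal K|)$ probes. Using part 2 for the remaining probes, the corresponding mean is at least

$$\frac{\alpha}{8|\mathcal K|}e^{-2K}-e^{-4K}\ge2e^{-3K},$$

because $K\ge t^{1/4}$. The procedure rejects. The running time is checked at the end of Section 3.4. ■

### 3.4 Construction of the statistic

PROOF OF LEMMA 6: For $j\ge1$, put $z_j=16\cdot9^{j^2}K$. Let $J\ge0$ be least such that $|F|\le4z_{J+1}$. Imagine independent Poisson samples from $\lambda$ with means

$$x_j=2^{-j}m+4^{-j^2}X,\qquad j=J,J-1,\dots,0.$$

Starting from $S_{J+1}=F$, let $S_j$ consist of the clauses of $S_{j+1}$ not hit by imaginary sample $j$. We use a polynomial $p_0$ to detect that $S_0$ is empty. It works only when $S_1$ is small, so a polynomial $p_1$ suppresses the cases in which $S_1$ is large. That in turn works only when $S_2$ is not too large, and so on.

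*The polynomials.* Let $d_0=4z_1$ and $p_0(z)=\prod_{i=1}^{d_0}(1-z/i)$. For $j\ge1$, put

$$b_j=\left\lceil5K+j+(d_0+\dots+d_{j-1})\ln\frac{24z_{j+1}}K\right\rceil,\qquad d_j=36\cdot3^{2j+1}b_j.$$

Lemma 11, with $r=2\cdot3^{2j+1}$, gives a polynomial $p_j$ of degree at most $d_j$ that maps $[0,4z_{j+1}]$ into $[0,1]$. It is at least $1-e^{-b_j}$ on $[0,z_j]$ and at most $e^{-b_j}$ on $[4z_j,4z_{j+1}]$.

Passing from $j-1$ to $j$ multiplies the sum $d_0+\dots+d_j$ by $O(j^29^j)$. This sum is therefore at most $3^{j^2}e^{O(1+j\ln(j+1))}K$, and so

$$b_{j+1}=O(3.5^{j^2}K).\tag{1}$$

*A norm.* Every function of $S\subseteq F$ has a unique expansion $G(S)=\sum_{U\subseteq S}G_U$. Define

$$\|G\|_u=\max_{|S|\le u}\ \sum_{U\subseteq S}|G_U|.$$

This is submultiplicative, and it bounds $|G(S)|$ whenever $|S|\le u$. We regard $p_j$ as the function $p_j(|S|)$.

The coefficient of $p_j$ at a set of size $i$ is its $i$-th finite difference at zero. We may assume $\deg p_j\le4z_{j+1}$, since otherwise we can replace $p_j$ by its interpolant on the integers $0,\dots,4z_{j+1}$, where the stated bounds continue to hold. The coefficient is then at most $2^i$ in absolute value. As $d_j\ge K$, for $u\ge K$ we obtain

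$$\|p_j\|_u\le\sum_{i\le d_j}\frac{(2u)^i}{i!}\le\left(\frac{2u}K\right)^{d_j}e^K\le\left(\frac{6u}K\right)^{d_j}.\tag{2}$$

*The quantity to be estimated.* Let $p_0^*$ be the indicator of $z=0$. For $j\ge1$, let $p_j^*$ equal $p_j$ for $z\le4z_j$ and zero beyond. Define

$$\Phi^*=E\Big[\prod_{j=0}^Jp_j^*(|S_j|)\Big].$$

Clearly $\Phi^*\ge0$, and $\Phi^*=0$ if some $a_C$ is zero.

Now suppose $\sum\psi(Xa_C)\le K$. For $r\ge1$ we have $e^{-u/r}\le r^{3/2}\psi(u)$, so $E|S_j|\le8^{j^2}K$. By Markov's inequality, with probability at least $1/2$ we have $|S_j|\le z_j$ for all $1\le j\le J$. In that event the product of the factors with $j\ge1$ is at least $1-\sum e^{-b_j}\ge1/2$.

Independently of this, imaginary sample 0 hits every clause of $F$ with probability at least

$$\prod_{C\in F}(1-e^{-Xa_C})\ge e^{-K}.$$

Here we use Harris's (1960) inequality, that increasing events in a product space are positively correlated, and the bound $-\ln(1-e^{-u})\le\psi(u)$. Thus $\Phi^*\ge e^{-K}/4$. Parts 2, 3, and 4 will all follow once we show

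$$|E[\Phi]-\Phi^*|\le e^{-4K}.\tag{3}$$

*The statistic.* Let $\lambda[U]$ be the mass of the assignments that hit $U$. Let $(A_jG)(S)$ be the expected value of $G(S')$, where $S'$ is what remains of $S$ after imaginary sample $j$. The operator $A_j$ multiplies each coefficient $G_U$ by $e^{-x_j\lambda[U]}$. If $H_{-1}=1$ and $H_j=A_j(p_j^*H_{j-1})$, then $\Phi^*=H_J(F)$.

In the real sample of mean $2^{-j}m$, the number of points that hit $U$ is Poisson with mean $2^{-j}m\lambda[U]$. Apply to this number the function of Lemma 10, with $s=s_j=2^jx_j/m$ and $b=b_{j+1}$. Let $\hat A_j$ be the operator that multiplies $G_U$ by the result. Define

$$\hat G_{-1}=1,\qquad\hat G_j=\hat A_j(p_j\hat G_{j-1}),\qquad\Phi=\hat G_J(F).$$

By (1), (2), and Lemma 10,

$$\ln|\Phi|\le b_{J+1}+\sum_{j=0}^J\lceil s_jb_{j+1}\rceil\ln3=O\Big(3.5^{J^2}K+\frac{XK}m\sum_j2^j(3.5/4)^{j^2}\Big).$$

The series converges. If $J\ge1$, then $9^{J^2}\le|F|/K$, and $3.5<9^{0.6}$. This proves part 1.

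*The bias.* Let $G_j=E[\hat G_j]$ and $\tilde A_j=E[\hat A_j]$. The real samples are independent, so $G_j=\tilde A_j(p_jG_{j-1})$. The multipliers of $\tilde A_j$ have absolute value at most 1 and lie within $e^{-b_{j+1}}$ of those of $A_j$. From (2) and the definition of $b_j$,

$$\|p_jG_{j-1}\|_{4z_{j+1}}\le e^{b_{j+1}-5K-j-1}\quad(j\ge0),\qquad\|G_{j-1}\|_{4z_{j+1}}\le e^{b_j-5K-j}\quad(j\ge1).$$

Let $\delta_j$ be the maximum of $|G_j(S)-H_j(S)|$ over $|S|\le4z_{j+1}$. Write

$$G_j-H_j=(\tilde A_j-A_j)(p_jG_{j-1})+A_j(p_jG_{j-1}-p_j^*H_{j-1}).$$

At such an $S$, the first term is at most $e^{-5K-j-1}$ in absolute value. The second term vanishes there for $j=0$. For $j\ge1$ it is an average over sets $S'\subseteq S$. If $|S'|\le4z_j$, the value being averaged has absolute value at most $\delta_{j-1}$. Otherwise its absolute value is at most $e^{-b_j}\|G_{j-1}\|_{4z_{j+1}}\le e^{-5K-j}$. Summing over $j$ gives

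$$\delta_J\le2e^{-5K}\sum_{j\ge1}e^{-j}\le e^{-4K},$$

which is (3). ■

In the procedure of Table 1 we have $J=O(\sqrt{\ln t})$, so step 3 supplies enough samples. All the expansions have degree $O(t^{0.92})$ in at most $t^{1.2}$ clauses. They therefore have $M^{o(1)}$ rational coefficients, and the procedure runs in polynomial time.

### 3.5 How good is the most consistent formula?

When $\eta=0$, the strategy of Theorem 1 gives an answer only if one reading of the sample is inconsistent with every formula. Otherwise it faces a tie. The next theorem shows that it is suboptimal by a factor of order $\log\log n$.

**Theorem 4** Let $\eta=0$ and $0<\alpha\le\alpha_k$. There are constants $c,c'>0$ with the following properties. Whenever the asymmetry is at least $\alpha$, a sample of $cn^k/\log n$ examples is, with probability $1-o(1)$, consistent with a k-CNF formula under only one reading. For some target and distribution of asymmetry at least $\alpha$, a sample of $c'n^k/\log n$ examples is, with probability $1-o(1)$, consistent under both.

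PROOF: For the first claim, take the wrong reading and run steps 1 and 2 with $m=\lceil20AM/t\rceil$. Then draw a further Poisson sample of mean $m$. By Harris's inequality and the bound $1-e^{-u}\ge e^{-1/u}$, the private positive examples of a telling probe hit all its clauses with probability at least $e^{-AM/m}\ge M^{-0.05}$. These events are independent, so by Lemma 7 one of them occurs with probability $1-o(1)$. Every clause falsified by that negative example is then falsified by some positive example, and no k-CNF formula is consistent.

For the second claim, use the forest of Section 2.2 with $h=0$. Give each tree $\Delta=\lceil(k+1)\log_2w\rceil$ variables, take $T=\lfloor(w-2)/\Delta\rfloor$ trees, and set every rate to $1/T$. Lift this $P_r$, using it in every block. By Lemmas 1 and 3, the reverse of the lift is fit by a target of asymmetry at least $\alpha_k$.

In a sample of $w^{k-1}T/4$ examples, with probability $1-o(1)$ no block receives more than $T/2$. Within such a block, the positive examples of $P_r$ turn on every variable of a given tree with probability at most $2^{-\Delta}\le w^{-k-1}$. So with probability $1-o(1)$, every tree in every block has a variable that they leave off. The clauses built from these variables as in Lemma 1 fit the other reading. ■

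## 4. Noisy labels

Theorem 2 holds at every noise rate, but it does not show the factor $1/\gamma^2$ of Theorem 1. A different construction does, at the cost of a subpolynomial factor in $n$.

**Theorem 5** For $0<\alpha\le\alpha_k$ and every $0\le\eta<1/2$, orienting $CNF(n,k)$ requires

$$\frac{n^k}{(1-2\eta)^2}\,e^{-O(\sqrt{\log n})}$$

examples, even if the procedure is given $D$.

PROOF: Let $w=\lfloor n/3k\rfloor$ and $b=\lceil\sqrt{40(k+2)\log_2w}\,\rceil$. For large $b$ there is a set $\Gamma$ of $200b$ vectors in $\mathbb F_2^b$ with two properties. No nonempty subset of size at most $b/20$ sums to zero, and every nonzero linear function equals 1 on between 45% and 55% of $\Gamma$. Indeed, independent random vectors violate these conditions with probabilities at most $2^{-b}(4000e)^{b/20}$ and $2^{b+1}e^{-b}$, and both tend to zero.

Form $T=\lfloor w/2^b\rfloor$ disjoint *cells*, each with one variable for every $v\in\mathbb F_2^b$. An assignment is drawn by choosing a cell and a vector $x\in\Gamma$ uniformly, and turning on those variables $v$ of the cell for which $v\cdot x=1$. Each cell has an independent, uniformly random secret $s\in\mathbb F_2^b$. Under $P$, the sign is negative exactly when $s\cdot x=1$. Put $Q=\bar P$. Then $P=\bar Q$ is 1-tame.

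Consider a cell with $s\ne0$. There, a conjunction of negated variables either accepts every point, or rejects all $x$ with $v\cdot x=1$ for some $v\ne0$. Its error under $Q$ in that cell is at least $0.45$ in the first case, and at least $(0.45+0.45-0.55)/2=0.175$ in the second. A conjunction with an unnegated variable rejects all of every cell but one. Except with probability $e^{-\Omega(T)}$, two thirds of the secrets are nonzero, and then $\mathrm{err}_1(Q)\ge1/10$.

Suppose a cell receives $q$ noisy examples $(x_i,y_i)$, with $y_i=\pm1$. Relative to uniform points and signs, their density is the average over $s$ of $\prod_i(1\pm\gamma y_i(-1)^{s\cdot x_i})$, with the plus sign for $P$ and the minus sign for $Q$. Half the difference of the two densities is

$$\sum_{|I|\text{ odd}}\gamma^{|I|}\;\mathbf 1\Big[\sum_{i\in I}x_i=0\Big]\prod_{i\in I}y_i.$$

These terms are orthogonal, and they vanish for $|I|\le b/20$. By the Cauchy-Schwarz inequality, the squared total variation distance is at most $\sum_{j>b/20}\binom qj\gamma^{2j}$.

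Take $m=\lfloor T2^{-b}/\gamma^2\rfloor$ examples in all. Then $E\binom qj\le(m/T)^j/j!$, so the expected distance for one cell is at most $2\cdot2^{-b^2/40}\le2w^{-k-2}$. Summing over the cells gives condition 2 of Lemma 2, and the bound follows. The distribution of assignments in that lemma depends here neither on the secrets nor on the orientation, so revealing it is of no help. ■

## 5. Remarks

For k-CNF formulas, the assumption that the noise rate is below one half supplies information that is nearly as expensive to obtain as the formula itself. Given a small fixed asymmetry, the assumption can be checked with fewer examples than learning requires when the labels are all correct or all reversed, and the saving is of order $\log n\,\log\log n$. The result is asymptotic, and our constants are far too large for the procedure to be practical.

We have determined the exact order only for $\eta=0$. For fixed $0<\eta<1/2$, Theorems 1 and 2 differ by a factor of order $\log n\,\log\log n$. Our procedure discards a clause on the evidence of a single positive example, and we do not know whether it can be made to tolerate noise at the same sample size. We also leave open the dependence on $\alpha$, including the case of asymmetry larger than $\alpha_k$.

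## Appendix: Polynomial lemmas

The first two lemmas are used in the lower bound and the last two in the upper bound. All four follow from classical facts about polynomials.

**Lemma 8** For each integer $\ell\ge1$, there are finitely supported probability measures $\mu_1$ on $[1,\ell^2+1]$ and $\mu_0$ on $\{0\}\cup[1,\ell^2+1]$ whose moments agree through order $\ell$, with $\mu_0(0)\ge2/5$.

PROOF: Let $q$ be the Chebyshev polynomial of degree $\ell$, transferred to the interval $[1,\ell^2+1]$, and let $x_0<\dots<x_\ell$ be its extreme points. Lagrange interpolation gives a signed measure $\tau$ on these points such that $\int p\,d\tau=p(0)$ for every polynomial $p$ of degree at most $\ell$.

Both the weights of $\tau$ and the values $q(x_i)=\pm1$ alternate in sign. The total mass of $|\tau|$ is therefore

$$|q(0)|=\cosh\big(\ell\,\mathrm{arccosh}(1+2/\ell^2)\big)\le\cosh2<4.$$

Since $\tau$ has total mass 1, its positive part has mass $a\le5/2$. Take $\mu_1=\tau_+/a$ and $\mu_0=(\delta_0+\tau_-)/a$, where $\delta_0$ is the unit mass at zero. ■

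**Lemma 9** Let $u_l=(d+l)/(2d)$ for $1\le l\le d$. There are numbers $c_l$ with $\sum|c_l|\le11^d$ such that $\sum c_lp(u_l)=p(0)$ for every polynomial $p$ of degree less than $d$.

PROOF: The Lagrange weights satisfy $|c_l|\le(2d)^{d-1}/((l-1)!\,(d-l)!)$. These bounds sum to $(4d)^{d-1}/(d-1)!\le(4e)^d$. ■

**Lemma 10** For $s,b\ge1$, there is a function $g$ with $|g|\le3^{\lceil sb\rceil}$ such that, for a Poisson variable $N$ of any mean $\mu\ge0$,

$$|E[g(N)]|\le1\qquad\text{and}\qquad|E[g(N)]-e^{-s\mu}|\le e^{-b}.$$

PROOF: The Laguerre polynomials $L_j(y)=\sum_i\binom ji(-y)^i/i!$ satisfy $|L_j(y)|\le e^{y/2}$ for $y\ge0$, and

$$(1-x)\sum_{j\ge0}x^jL_j(y)=e^{-xy/(1-x)}$$

for $0\le x<1$ (Szegő, 1975). Put $x=(s-1)/(s+1)$ and

$$g(i)=(1-x)\sum_{j<\lceil sb\rceil}x^j\binom ji(-2)^i.$$

The bound on $|g|$ follows from $\binom ji2^i\le3^j$. Moreover,

$$E[g(N)]=(1-x)\sum_{j<\lceil sb\rceil}x^je^{-\mu}L_j(2\mu),$$

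which has absolute value at most 1. The full series equals $e^{-s\mu}$, and the omitted terms contribute at most $x^{sb}\le e^{-b}$. ■

**Lemma 11** For positive integers $r,b$ and $z>0$, there is a polynomial of degree at most $18rb$ that maps $[0,r^2z]$ into $[0,1]$, is at least $1-e^{-b}$ on $[0,z]$, and is at most $e^{-b}$ on $[4z,r^2z]$.

PROOF: For $y=r^2z\sin^2\theta$, put

$$q(y)=\left(\frac{\sin r\theta}{r\sin\theta}\right)^2=\frac1{r^2}\sum_{i,j=1}^r\cos\big(2(i-j)\theta\big).$$

This is a polynomial in $y$ of degree less than $r$. The first expression shows that $0\le q(y)\le\min(1,z/y)$. The second, together with $1-\cos2l\theta\le2l^2\sin^2\theta$, shows that $q(y)\ge1-y/(3z)$. Thus $q\ge2/3$ on $[0,z]$ and $q\le1/4$ on $[4z,r^2z]$.

Now take the probability that more than half of $18b$ independent coins of bias $q(y)$ come up heads. This is a polynomial of the required degree, and Hoeffding's inequality gives both bounds. ■
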